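\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\pen}{pen}

\title[A short proof of model selection for Poisson processes]
{A short proof of the model selection theorem for Poisson processes with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hellinger distance, Metric dimension, Model selection, Poisson processes.}
\subjclass[2020]{62G05, 62M05}

\begin{document}

\begin{abstract}
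We give a short and self-contained proof of Sart's oracle inequality for the
intensities of $n$ Poisson processes with covariates. It rests on the Laplace
functional of a Poisson process, one inequality between real numbers and the
convergence of $\sum k^{-2}$. It uses no concentration inequality, no peeling,
no modification of the nets and no result on $T$-estimators, and it bounds an
exponential moment of the Hellinger loss with explicit constants. We also show
that the monotonicity of the dimension bounds, which the original proof adopts
as a convention, cannot be omitted from the statement.
\end{abstract}
\maketitle

\section{Introduction}

Let $N_1,\dots,N_n$ be independent Poisson processes on a measure space
$(\TT,\mu)$ and let $x_1,\dots,x_n$ be known points of a measurable space $\XX$.
The process $N_i$ has intensity $s(\cdot,x_i)$ with respect to $\mu$. The
function $s$ is unknown, and we only suppose that it lies in the set $\LL^1_+$
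of non-negative functions on $\TT\times\XX$ that are integrable for
$M=\mu\otimes n^{-1}\sum_{i=1}^n\delta_{x_i}$. Writing $d_2$ for the distance of
$\LL^2=\LL^2(\TT\times\XX,M)$, we measure the error of an estimator $\hat s$ by
$$H^2(s,\hat s)=\tfrac12\, d_2^2\big(\sqrt s,\sqrt{\hat s}\big).$$

Consider a countable family $\V$ of subsets of $\LL^2$, with weights $\Delta(V)$
such that $\sum_{V}e^{-\Delta(V)}\le1$. The main theorem of \citet{Sart2015}
provides an estimator for which
\begin{equation}\label{eqIntro}
C\,\E\left[H^2(s,\hat s)\right]\le
\inf_{V\in\V}\left\{d_2^2\left(\sqrt s,V\right)+\eta_V^2+\frac{\Delta(V)}{n}\right\},
\end{equation}
along with an exponential deviation bound. Here $C>0$ is universal and
$n\eta_V^2$ plays the role of a dimension of $V$. The risk bounds of that paper
for smooth, product and parametric intensities are all derived from this
theorem. Our purpose is to prove it in a few elementary steps.

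Model selection for a single Poisson process was studied by
\citet{Reynaud2003} for the $\LL^2$-loss, and by \citet{Birge2007} and
\citet{Baraud2011} for the Hellinger loss. The proof of (\ref{eqIntro}) in
\citet{Sart2015} has three stages. A robust test is obtained from mean and
variance bounds of \citet{Baraud2011} and a Bennett-type inequality. The nets of
the models are then moved into the cone of non-negative functions by
Propositions~7 and~12 of \citet{Birge2006}. Finally, Theorem~5 of the same paper
turns the tests into a $T$-estimator. Since $N_1,\dots,N_n$ form one Poisson
process on $\TT\times\{1,\dots,n\}$, one could also start from
\citet{Birge2007}, who relies on the same theorem on $T$-estimators, or from
\citet{Baraud2011}, who relies on a Bernstein-type inequality and on a uniform
control of a normalised process indexed by pairs of net points. Both routes
again require nets made of non-negative functions.

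More recently, \citet{BaraudRomon2026} have dispensed with concentration
inequalities by working with Laplace transforms of test statistics, and they
treat Poisson processes with covariates, even corrupted ones. See also
\citet{KhribchAlquier2026} for densities. These procedures are randomised and
their complexity terms come from a prior. In particular, the bound for a union
of models in Section~3.5 of \citet{BaraudRomon2026} involves the prior mass of a
ball, which cannot be bounded from below uniformly over an unbounded model such
as a linear space. Inequality~(\ref{eqIntro}) is uniform over such models.

Our argument borrows the following ideas. We compare two non-negative functions
through the likelihood ratio of two intensities whose square roots lie on the
segment joining them. This device and the control of its exponential moment are
due to \citet[Section~6]{Birge2007}; see also \citet{Birge2013}. We select a
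function by minimising a supremum of penalised antisymmetric statistics. This
rule, and the way antisymmetry is used to analyse it, come from
$\rho$-estimation \citep{BBS2017,BaraudBirge2018}. Summing exponential moments
against weights is the method of \citet{BarronCover1991}.

Three observations make the proof short. First, when the segment is cut into
thirds, the moment bound reduces to the inequality $u^2/m\ge 2u-m$, which also
underlies the variational formula of \citet{Baraud2011}. Second, if positive
parts are taken in the random term of the statistic but not in its deterministic
term, the bound extends to functions of arbitrary sign. The nets can then be
used exactly as they are given. Third, the loss is dominated by a single
supremum, whose exponential moment is bounded by ranking the points of each net.
The proof invokes none of the results cited above. As with $T$-estimators, the
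procedure is not meant to be computed in practice.

Section~\ref{secThm} states the theorem and the stronger form that we prove.
Section~\ref{secMono} explains the role of monotonicity, and
Section~\ref{secProofs} contains the proofs.

We write $x\vee y$ and $x\wedge y$ for the maximum and the minimum of two
numbers, $x_+=x\vee0$ and $x_-=(-x)\vee0$. The closed ball of $(\LL^2,d_2)$ with
centre $\varphi$ and radius $r$ is $\B(\varphi,r)$, and $|A|$ is the number of
elements of $A$. Countable sets may be finite. Models and families of models are
non-empty.

\section{The model selection theorem}\label{secThm}

The size of a model is measured as in Definition~6 of \citet{Birge2006}.

\begin{definition}\label{defDim}
Let $D_V:(0,+\infty)\to[1/2,+\infty)$ be right-continuous, with
$D_V(\eta)=o(\eta^2)$ at infinity. A set $V\subset\LL^2$ is a model with metric
dimension bounded by $D_V$ if, for each $\eta>0$, there is a set
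$S_V(\eta)\subset\LL^2$ such that every point of $V$ is within $d_2$-distance
$\eta$ of a point of $S_V(\eta)$, and
$$|S_V(\eta)\cap\B(\varphi,x\eta)|\le\exp\left(D_V(\eta)x^2\right)
\quad\text{for all $\varphi\in\LL^2$ and $x\ge2$.}$$
\end{definition}

From now on, $\V$ is a countable family of such models and
$\Delta:\V\to[0,+\infty)$ satisfies $\sum_{V\in\V}e^{-\Delta(V)}\le1$. Given
positive numbers $(\eta_V)_{V\in\V}$, we set
$$R(s)=\inf_{V\in\V}\left\{d_2^2\left(\sqrt s,V\right)+\eta_V^2
+\frac{\Delta(V)}{n}\right\}.$$
Here is Theorem~2.1 of \citet{Sart2015}, with an explicit constant and with the
convention on $D_V$ made in Section~6.1.3 of that paper.\footnote{Numbers refer
to the arXiv version dated June 2013. Its Definition~2.1 asks $S_V(\eta)$ to
approximate all of $\LL^2$, a misprint for $V$. Our theorems cover both readings.}

\begin{thm}\label{thmSart}
Let the bounds $D_V$ be non-increasing and let
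\begin{equation}\label{eqEta}
\eta_V=\inf\left\{\eta>0,\ D_V(\eta)\le n\eta^2\right\}.
\end{equation}
There is an estimator $\hat s$ with values in $\LL^1_+$ such that, for all
$s\in\LL^1_+$ and $\xi>0$,
$$\P\left[CH^2(s,\hat s)\ge R(s)+\xi\right]\le e^{-n\xi}
\qquad\text{and}\qquad C\,\E\left[H^2(s,\hat s)\right]\le R(s),$$
where $C=1/3024$.
\end{thm}

We shall obtain it from the next statement, in which the $D_V$ need not be
monotone.

\begin{thm}\label{thmMain}
For each $V\in\V$, let $\eta_V$ be any positive number such that
\begin{equation}\label{eqCond}
D_V(7\eta_V)\le n\eta_V^2.
\end{equation}
There is an estimator $\hat s$ with values in $\LL^1_+$ such that, for all
$s\in\LL^1_+$,
\begin{equation}\label{eqMain}
\log\E\left[\exp\left(\frac{nH^2(s,\hat s)}{48}\right)\right]\le 63\,nR(s).
\end{equation}
\end{thm}

Condition~(\ref{eqCond}) holds as soon as $\eta_V$ is large enough, and it
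forces $n\eta_V^2\ge1/2$. When $D_V$ is constant, as for a linear space, one may
take $\eta_V^2=D_V/n$.

\section{The monotonicity assumption}\label{secMono}

In \citet{Sart2015}, monotonicity is absent from the statement of the theorem.
It is introduced during the proof, where it is said to entail no loss of
generality. Every bound $D_V$ used in the applications of that paper is
non-increasing, so these applications are unaffected by what follows. In
general, however, the assumption cannot simply be dropped.

\begin{prop}\label{propCounter}
Let $n=1$ and let $K\ge2$ be an integer. There exist a space $(\TT,\mu)$ and
intensities $s_1,\dots,s_K$ with the following properties. The model
$V=\{\sqrt{s_1},\dots,\sqrt{s_K}\}$ has a metric dimension bounded by a
continuous function $D_V$ for which (\ref{eqEta}) gives $\eta_V^2=1/2$, and
every estimator $\hat s$ satisfies
$$\max_{1\le j\le K}\E_j\left[H^2(s_j,\hat s)\right]\ge\frac{1+\log K}{16e},$$
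where $\E_j$ is the expectation when $s=s_j$.
\end{prop}

With $\V=\{V\}$ and $\Delta(V)=0$, we have $R(s_j)=1/2$ for all $j$ and $K$.
Hence neither inequality of Theorem~\ref{thmSart} can hold with a universal
constant for arbitrary $D_V$. Only a numerical factor is at fault. By
Theorem~\ref{thmMain}, applied to the numbers $\eta_V/7$, both inequalities hold
for arbitrary $D_V$ once $n$ is replaced by $n/49$ in~(\ref{eqEta}).

\section{Proofs}\label{secProofs}

\subsection{Proof of Theorems~\ref{thmSart} and~\ref{thmMain}}
We put $u=\sqrt s$ and $\lambda=nM$, and we denote by $\|\cdot\|$ the norm of
$\LL^2(\lambda)$, so that $\|f-g\|^2=nd_2^2(f,g)$. For a bounded measurable
function $\phi$ on $\TT\times\XX$, we write
$\int\phi\d N=\sum_{i=1}^n\int_{\TT}\phi(t,x_i)\d N_i(t)$. The only property of
Poisson processes that we need is the classical formula
\begin{equation}\label{eqLaplace}
\log\E\left[e^{\int\phi\d N}\right]=\int\left(e^{\phi}-1\right)u^2\d\lambda,
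\end{equation}
which follows by conditioning on the number of points of each $N_i$.

\subsubsection{Definition of the test statistic}
For $f,g\in\LL^2$, let
$$T(f,g)=\int\log\left(\frac{f_++2g_+}{2f_++g_+}\right)\d N
-\frac{\|g\|^2-\|f\|^2}{6},$$
with $0/0=1$. The ratio lies in $[1/2,2]$, so $T(f,g)$ is finite. Moreover,
$T(g,f)=-T(f,g)$. The next lemma is proved in Section~\ref{secLemTest}.

\begin{lemma}\label{lemTest}
For all $f,g\in\LL^2$,
$$\log\E\left[e^{T(f,g)}\right]\le\|u-f\|^2-\frac{\|f-g\|^2}{12}.$$
\end{lemma}

\subsubsection{Construction of the estimator}
Let $S_V=S_V(7\eta_V)$ be given by Definition~\ref{defDim} and let
$S=\bigcup_{V\in\V}S_V$. For $f\in S$, we set
$$\pen(f)=\inf\left\{10n\eta_V^2+\Delta(V),\ V\in\V,\ f\in S_V\right\}.$$
This penalty has the following property, proved in Section~\ref{secLemSum}.

\begin{lemma}\label{lemSum}
For all $f\in\LL^2$,
$$\sum_{g\in S}\exp\left(-\pen(g)-\frac{\|f-g\|^2}{24}\right)\le1.$$
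\end{lemma}

Each $S_V$ has finitely many points in any ball, so $S$ is countable. We fix an
enumeration of $S$ and a real-valued measurable version of each of its elements.
For $f,g\in S$, let
$$\bar T(f,g)=T(f,g)+\pen(f)-\pen(g)
\qquad\text{and}\qquad\gamma(f)=\sup_{g\in S}\bar T(f,g).$$
Since $\bar T(f,f)=0$, the criterion $\gamma$ takes its values in $[0,+\infty]$.
There is therefore always a first element $\hat f$ of $S$ such that
$\gamma(\hat f)\le\inf_S\gamma+1$, and it is a measurable function of the data.
Our estimator is $\hat s=(\hat f_+)^2$.

\subsubsection{Proof of Theorem~\ref{thmMain}}
Fix $V\in\V$ and $f\in S_V$, and consider
$$Z=\sup_{g\in S}\left\{\bar T(f,g)+\frac{\|f-g\|^2}{24}\right\}\ge\gamma(f).$$
We bound the supremum by a sum and apply Lemmas~\ref{lemTest} and~\ref{lemSum}
in turn:
\begin{equation}\label{eqZ}
\E\left[e^Z\right]
\le e^{\|u-f\|^2+\pen(f)}\sum_{g\in S}e^{-\pen(g)-\|f-g\|^2/24}
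\le e^{\|u-f\|^2+\pen(f)}.
\end{equation}
Taking $g=\hat f$ in the definition of $Z$ and using the antisymmetry of
$\bar T$, we get
$$\frac{\|f-\hat f\|^2}{24}\le Z+\bar T(\hat f,f)\le Z+\gamma(\hat f)
\le Z+\gamma(f)+1\le 2Z+1.$$
As $u\ge0$, we have $|u-\hat f_+|\le|u-\hat f|$, and thus
\begin{equation}\label{eqLoss}
nH^2(s,\hat s)\le\tfrac12\|u-\hat f\|^2\le\|u-f\|^2+\|f-\hat f\|^2
\le\|u-f\|^2+48Z+24.
\end{equation}
Together, (\ref{eqZ}) and (\ref{eqLoss}) give
$$\log\E\left[\exp\left(\frac{nH^2(s,\hat s)}{48}\right)\right]
\le\frac{49}{48}\|u-f\|^2+10n\eta_V^2+\Delta(V)+\frac12.$$
Now $1/2\le n\eta_V^2$ and, by the Cauchy--Schwarz inequality,
$$\inf_{f\in S_V}\|u-f\|^2\le n\left(d_2(u,V)+7\eta_V\right)^2
\le50n\left(d_2^2(u,V)+\eta_V^2\right).$$
The left-hand side of (\ref{eqMain}) is therefore at most
$52nd_2^2(u,V)+63n\eta_V^2+\Delta(V)$, and $V$ is arbitrary. \qed

\subsubsection{Proof of Theorem~\ref{thmSart}}
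The set in (\ref{eqEta}) is non-empty and bounded from below by $(2n)^{-1/2}$.
Monotonicity and right-continuity yield
$D_V(7\eta_V)\le D_V(\eta_V)\le n\eta_V^2$, so Theorem~\ref{thmMain} applies.
Since $48\times63=3024$, the two bounds follow from (\ref{eqMain}) by the
inequalities of Markov and Jensen respectively. \qed

\subsubsection{Proof of Lemma~\ref{lemTest}}\label{secLemTest}
We argue at a fixed point of $\TT\times\XX$. Let $a=f_+$, $b=g_+$,
$m=(2a+b)/3$ and $r=(a+2b)/(2a+b)$. If $m>0$, then $r-1=1-a/m$, and the
inequality $u^2/m\ge2u-m$ gives
$$(r-1)u^2\le u^2-2au+am=(u-a)^2+\frac{b^2-a^2}{6}-\frac{(a-b)^2}{6}.$$
If $m=0$, this reads $0\le u^2$ and is still true. Since $f^2=a^2+f_-^2$ and
$g^2=b^2+g_-^2$, we deduce that
\begin{align*}
(r-1)u^2-\frac{g^2-f^2}{6}
&\le(u-a)^2+\frac{f_-^2}{3}-\frac{(a-b)^2+f_-^2+g_-^2}{6}\\
&\le(u-f)^2-\frac{(f-g)^2}{12}.
\end{align*}
The last line uses $(u-a)^2+f_-^2\le(u-f)^2$, which holds because $u\ge0$, and
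$$(f-g)^2\le2(a-b)^2+2(f_--g_-)^2\le2\left[(a-b)^2+f_-^2+g_-^2\right].$$
It remains to integrate with respect to $\lambda$ and to apply
(\ref{eqLaplace}) with $\phi=\log r$. \qed

\subsubsection{Proof of Lemma~\ref{lemSum}}\label{secLemSum}
Fix $V\in\V$ and list the points of $S_V$ as $g_1,g_2,\dots$ by non-decreasing
distance to $f$. The first $k$ of them lie in $\B(f,7x\eta_V)$, where $x\ge2$ is
defined by $x^2=4+\|f-g_k\|^2/(49n\eta_V^2)$. By Definition~\ref{defDim}
and~(\ref{eqCond}),
$$k\le\exp\left(4n\eta_V^2+\frac{\|f-g_k\|^2}{49}\right),
\qquad\text{whence}\qquad
e^{-\|f-g_k\|^2/24}\le\frac{e^{8n\eta_V^2}}{k^2}.$$
As $\sum_{k\ge1}k^{-2}\le e\le e^{2n\eta_V^2}$, we obtain
$\sum_{g\in S_V}e^{-\|f-g\|^2/24}\le e^{10n\eta_V^2}$. The sum in the lemma is
thus at most
$$\sum_{V\in\V}e^{-10n\eta_V^2-\Delta(V)}\sum_{g\in S_V}e^{-\|f-g\|^2/24}
\le\sum_{V\in\V}e^{-\Delta(V)}\le1,$$
as claimed. \qed

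\medskip
\noindent\textit{Remark.}
Some applications in \citet{Sart2015} use an estimator of the form $(v_+)^2$
with $v$ in $W=\bigcup_{V\in\V}V$. To get one, choose in advance, for each
$f\in S$, a point $p(f)\in W$ with $\|f-p(f)\|\le\inf_{v\in W}\|f-v\|+1$. Then
$$\|u-p(\hat f)\|\le2\|u-\hat f\|+\sqrt n\,d_2(u,W)+1.$$
Inequality~(\ref{eqLoss}) bounds $\|u-\hat f\|$ itself, and
$nd_2^2(u,W)+1/2\le nR(s)$. Both theorems therefore hold for $(p(\hat f)_+)^2$
with other universal constants.

\subsection{Proof of Proposition~\ref{propCounter}}
Let $\XX$ be a single point, let $\mu$ be the counting measure on
$\TT=\{1,\dots,K\}$ and let $L=1+\log K$. We define $s_j(t)=L$ for $t\ne j$ and
$s_j(j)=0$.

Suppose that a ball of radius $\rho$ contains $k\ge1$ points of $V$. Their mean
squared distance to their barycentre is $L(1-1/k)$, and their mean squared
distance to the centre of the ball is at least as large. Since $\log k\le k-1$,
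$$\rho^2\ge L\left(1-\frac1k\right)\ge(1+\log k)\left(1-\frac1k\right)\ge\log k.$$
Hence $\log k\le\rho^2\wedge L$. Definition~\ref{defDim} thus holds with
$S_V(\eta)=V$ and $D_V(\eta)=(1/2)\vee(\eta^2\wedge L)$, and (\ref{eqEta}) gives
$\eta_V^2=1/2$.

For $i<j$, let $A_{ij}$ be the event that $N_1(\{t\})=0$ exactly when
$t\in\{i,j\}$. These events are disjoint. The laws of $N_1$ under $s_i$ and
$s_j$ have the same restriction to $A_{ij}$. With $q=e^{-L}=1/(eK)$, the mass of
this restriction is
$$q(1-q)^{K-2}\ge q(1-Kq)\ge q/2.$$
Moreover $H^2(s_i,s_j)=L$, so $H^2(s_i,\hat s)+H^2(s_j,\hat s)\ge L/2$ by the
triangle inequality. Consequently,
$$\sum_{j=1}^K\E_j\left[H^2(s_j,\hat s)\right]
\ge\sum_{i<j}\E_i\left[\left(H^2(s_i,\hat s)+H^2(s_j,\hat s)\right)
\mathbf 1_{A_{ij}}\right]
\ge\binom K2\frac L2\,\frac q2=\frac{(K-1)L}{8e}.$$
We conclude by dividing by $K$ and using $(K-1)/K\ge1/2$. \qed

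\end{document}
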